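# ON ROSÉN'S INEQUALITY FOR SAMPLES OF ANY SIZE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $n$ draws from a population $\pi=(a_1,\dots,a_N)$ of real numbers give the values $X_1,\dots,X_n$, and put

$$S_0=0,\qquad S_k=X_1+\cdots+X_k .$$

The drawing procedure is called symmetric if its law is unchanged when the units are relabelled. Hoeffding [4] showed that, for convex $\varphi$, the value of $E\varphi(S_n)$ is no greater without replacement than with replacement. Rosén extended this to all symmetric procedures and to maxima of partial sums (Theorem 4 in [10]).

THEOREM. *Let $n\le N$, let $K$ be a non-empty subset of $\{1,\dots,n\}$, and let $\varphi$ be convex and monotone. Among all symmetric procedures, sampling without replacement minimizes*

$$E\max_{k\in K}\varphi(S_k).\tag{1.1}$$

Two hypotheses limit this theorem. One is the monotonicity of $\varphi$, which Rosén conjectured to be superfluous. The other is $n\le N$, without which there is no sampling without replacement. We shall determine what happens when either hypothesis, or both, are dropped. We also admit $k=0$ and arbitrary real constants $b_k$, and so consider

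$$E\max_{k\in K}\varphi(S_k-b_k).\tag{1.2}$$

By *cyclic sampling* we mean that the units are put in a uniformly random order once, after which this same order is run through again and again. For $n\le N$ it is sampling without replacement. Our results are as follows.

(A) For **all** $n$ and $N$, and every monotone convex $\varphi$, cyclic sampling minimizes (1.2) among symmetric procedures. No other symmetric procedure does so for all such $\varphi$, $K$, $b_k$ and $\pi$ (Theorem 2). This follows from a characterization of the functions for which cyclic sampling is optimal and remains so when variables are translated or held fixed (Theorem 1).

(B) For $n\le N$, monotonicity is not needed, so Rosén's conjecture is true. The partial sums may be replaced by the sums over a family of index sets precisely when the family is closed under union and intersection (Theorem 4).

(C) For $n>N\ge2$, no symmetric procedure minimizes (1.2) for all convex $\varphi$. For non-negative convex $\varphi$, cyclic sampling is within a factor $2$ of the minimum, and this factor is exact. No symmetric procedure guarantees a factor below $2-2^{-q}$, where $q=\lfloor (n-1)/N\rfloor$ (Theorem 5). For even convex $\varphi$, it suffices to consider procedures which exhaust the population before starting on it again (Theorem 6).

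The closest continuation of Rosén's work is Karlin's study [5] of symmetric sampling plans; see also [6]. Shao [11] proved an analogue of Rosén's theorem, with non-decreasing $\varphi$, for negatively associated variables. We have not been able to consult [5], and we claim no priority for Section 5, where $n\le N$. We know of no published proof of the conjecture, but the proof is short and may have been noticed before.

The results for $n>N$ appear to be new. For a function of $S_n$ alone only the frequencies of the units matter, and making these nearly equal is a standard majorization argument. In (1.2) the order of the draws matters as well. Our condition (4.1) is a slight weakening of Hajek's multimodularity [3], which has been used to prove the optimality of regular routing sequences for long-run average costs [1]. In stochastic optimization cyclic sampling is known as single shuffling. There it has been compared with particular rival schemes, for instance for products of matrices [13], [9]. Here it is compared with every symmetric procedure, at every sample size.

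**2. About symmetric procedures.** We write $(m)=\{1,\dots,m\}$. An element $\omega=(i_1,\dots,i_n)$ of $(N)^n$ is called a *word*, and its sample is $(a_{i_1},\dots,a_{i_n})$. A sampling procedure is a probability $P$ on $(N)^n$. The expectation of $f(X_1,\dots,X_n)$ is denoted by $E(P,\pi)f$. All functions are real-valued, and convex functions of one variable are defined on the whole line.

DEFINITION 1. $P$ is *symmetric* if $P(u(i_1),\dots,u(i_n))=P(i_1,\dots,i_n)$ for every word and every permutation $u$ of $(N)$.

Let $P_\omega$ be the law of $(u(i_1),\dots,u(i_n))$ when $u$ is a uniformly random permutation. It is symmetric. A symmetric procedure is unchanged by an independent random relabelling, and therefore satisfies

$$P=\sum_\omega P(\omega)P_\omega .\tag{2.1}$$

DEFINITION 2. *Cyclic sampling* is $C=P_\gamma$, where $\gamma=(1,2,\dots,N,1,2,\dots)$ is cut off after $n$ letters.

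LEMMA 2.1. *If $i_k\ne i_l$ whenever $0<l-k<N$, then $P_\omega=C$.*

PROOF. The first $\min(n,N)$ letters are distinct, and any $N$ consecutive letters form a permutation of $(N)$. Hence $i_{k+N}=i_k$ whenever $k+N\le n$, and $\omega$ is a relabelling of $\gamma$. ∎

The draws $(j-1)N+1,\dots,jN$ form the $j$th *round*; the last round may be incomplete. Let $c_i(k)$ be the number of times the unit $i$ occurs among $i_1,\dots,i_k$.

DEFINITION 3. A word is *balanced* if no unit occurs twice in one round. A procedure is balanced if it is concentrated on balanced words.

A word is balanced if and only if $|c_i(k)-c_j(k)|\le1$ for all $i,j,k$. Necessity is clear. For sufficiency, note that the first draw which repeats a unit within a round puts that unit two ahead of a unit not yet drawn in the round.

**3. A reduction to two units.** We study the inequality

$$E(P,\pi)f\ \ge\ E(C,\pi)f\qquad\text{for all symmetric }P.\tag{3.1}$$

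Rosén's class $\mathcal H^{(n)}$ consists of the functions $f(x_1,\dots,x_n)$ which satisfy (3.1) for all populations of size $N\ge n$. Let $\mathcal C^{(n)}$ consist of those which satisfy it for populations of every size. By (2.1), it is enough to check (3.1) for $P=P_\omega$.

To $f$ we associate the function

$$g(s_0,s_1,\dots,s_n)=f(s_1-s_0,\dots,s_n-s_{n-1}).\tag{3.2}$$

It is unchanged when one constant is added to all its arguments. In formulas for $f$ itself, $s_k$ means $x_1+\cdots+x_k$, and $s_0=0$. Our changes of words will be controlled by the non-negative integer

$$W(\omega)=\sum_{0\le k<l\le n}\ \sum_{m=1}^N\,(c_m(l)-c_m(k))^2 .$$

Fix a word $\omega$ and two units $i\ne j$, and put $d_k=c_i(k)-c_j(k)$ for $0\le k\le n$. Let $\psi$ be a map of the integers into themselves with

$$\psi(0)=0,\qquad |\psi(y+1)-\psi(y)|=1\quad\text{for all }y.$$

The sequence $d'_k=\psi(d_k)$ starts at $0$, moves by $\pm1$ when $d_k$ moves, and is otherwise constant. It is therefore the sequence $c_i(k)-c_j(k)$ of a word $\omega'$, obtained from $\omega$ by changing some letters $i$ to $j$ and some letters $j$ to $i$.

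LEMMA 3.1. (a) *Suppose that*

$$g(r+hd')+g(r-hd')\le g(r+hd)+g(r-hd)\tag{3.3}$$

*for all $h>0$ and all $r=(r_0,\dots,r_n)$ with $r_0=0$. Then $E(P_{\omega'},\pi)f\le E(P_\omega,\pi)f$ for every $\pi$.*

(b) *If $|d'_l-d'_k|<|d_l-d_k|$ for some $k,l$, then $W(\omega')<W(\omega)$.*

PROOF. The numbers $t_k=c_i(k)+c_j(k)$, and $c_m(k)$ for $m\ne i,j$, are the same for both words. Pair each permutation $u$ with the permutation obtained by interchanging $u(i)$ and $u(j)$. Put

$$h=\tfrac12(a_{u(i)}-a_{u(j)}),\qquad r_k=\tfrac12t_k(a_{u(i)}+a_{u(j)})+\sum_{m\ne i,j}c_m(k)a_{u(m)} .$$

The two permutations give the partial sum vectors $r\pm hd$ for $\omega$, and $r\pm hd'$ for $\omega'$. Both sides of (3.3) are even in $h$, and they agree for $h=0$. Summing over the pairs proves (a).

For fixed $k$ and $l$, the terms $m=i$ and $m=j$ of $W(\omega)$ add up to $\frac12(t_l-t_k)^2+\frac12(d_l-d_k)^2$. Since $|d'_l-d'_k|\le|d_l-d_k|$ for all $k,l$, (b) follows. ∎

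We write mixed differences as

$$\Delta(v,w)f(x)=f(x+v+w)-f(x+v)-f(x+w)+f(x).$$

LEMMA 3.2. *If $\Delta(v_\mu,w_\nu)f\le0$ everywhere, for all $\mu$ and $\nu$ in two finite index sets, then $\Delta(\sum v_\mu,\sum w_\nu)f\le0$ everywhere. The same holds with $\ge$ in place of $\le$.*

PROOF. Apply the identity $\Delta(v+v',w)f(x)=\Delta(v,w)f(x)+\Delta(v',w)f(x+v)$ repeatedly, in each of the two arguments. ∎

**4. On $\mathcal C^{(n)}$.** Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$. Put $e_0=e_{n+1}=0$ and $\delta_k=e_k-e_{k+1}$ for $0\le k\le n$. The relevant condition on $f$ is

$$\Delta(h\delta_k,h\delta_l)f\le0\qquad\text{for all }h>0\text{ and all }k,l\in\{0,\dots,n\}\text{ with }|k-l|\ge2.\tag{4.1}$$

Multimodularity [3] asks for such an inequality whenever $k\ne l$. As in Murota [8], we pass to partial sums. If $\varepsilon_0,\dots,\varepsilon_n$ are the unit vectors of $\mathbb R^{n+1}$, then (4.1) is equivalent to

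$$\Delta(h\varepsilon_k,h\varepsilon_l)g\le0\qquad\text{for }h>0,\ |k-l|\ge2.\tag{4.2}$$

A *section* of $f$ is a function

$$\tilde f(y_1,\dots,y_m)=f(z+y_1e_{\nu_1}+\cdots+y_me_{\nu_m}),$$

where $z\in\mathbb R^n$ and $1\le\nu_1<\cdots<\nu_m\le n$.

THEOREM 1. *If $f$ satisfies (4.1), then $f\in\mathcal C^{(n)}$. Moreover, (4.1) is necessary and sufficient for every section of $f$, in any number $m$ of variables, to belong to $\mathcal C^{(m)}$.*

PROOF. Assume (4.1). Let $\omega$ be a word with $i_k=i_l=i$ for some $k,l$ with $0<l-k<N$. At most $N-2$ letters lie strictly between these two places, so some unit $j\ne i$ is missing there. For this pair of units, $d_l-d_{k-1}\ge2$. We reflect the sequence $d$ in the level $\lambda=d_{k-1}+1$, by taking

$$\psi(y)=|y-\lambda|-|\lambda| .$$

As $d_{k-1}<\lambda<d_l$, Lemma 3.1(b) gives $W(\omega')<W(\omega)$.

To verify (3.3), define the vectors

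$$p=(d-\lambda)^+,\qquad p'=(\lambda-d)^+,\qquad z=r-h|d-\lambda|,$$

all operations being taken coordinatewise. Then

$$z+2hp=r+h(d-\lambda),\qquad z+2hp'=r-h(d-\lambda),\qquad z+2hp+2hp'=r+h|d-\lambda| .$$

Since $g$ is unchanged by adding a constant to all arguments, the left side of (3.3) minus the right side equals $\Delta(2hp,2hp')g(z)$.

The vectors $p$ and $p'$ have non-negative integer coordinates. The integer sequence $d$ moves by at most one at a time, so it must visit $\lambda$ in passing from one side of $\lambda$ to the other. Hence any index in the support of $p$ differs by at least $2$ from any index in the support of $p'$. By (4.2) and Lemma 3.2, $\Delta(2hp,2hp')g\le0$. Thus $E(P_{\omega'},\pi)f\le E(P_\omega,\pi)f$.

We repeat this step as long as possible. Since $W$ decreases, the process stops, and it stops at a word to which Lemma 2.1 applies. Therefore $E(C,\pi)f\le E(P_\omega,\pi)f$ for every $\omega$, and $f\in\mathcal C^{(n)}$.

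Next consider a section, and put $\nu_0=0$ and $\nu_{m+1}=n+1$. The $k$th of the directions in (4.1) for $\tilde f$ corresponds to the direction

$$e_{\nu_k}-e_{\nu_{k+1}}=\sum_{\nu_k\le\mu<\nu_{k+1}}\delta_\mu$$

for $f$. If $l\ge k+2$, each index $\mu$ in the $k$th sum differs by at least $2$ from each index in the $l$th. By Lemma 3.2, $\tilde f$ satisfies (4.1), and so belongs to $\mathcal C^{(m)}$.

For necessity, fix $x$, $h>0$ and $l\ge k+2$. Take the section at $z=x-he_{k+1}-he_{l+1}$ whose variables are those among $k,k+1,l,l+1$ which lie in $(n)$. Take $\pi=(0,h)$. Cyclic sampling gives, with equal probabilities, the points

$$z+h(e_{k+1}+e_{l+1})=x\qquad\text{and}\qquad z+h(e_k+e_l)=x+h\delta_k+h\delta_l .$$

The symmetric procedure which puts one unit at the places $k,l+1$ and the other at $k+1,l$ gives $x+h\delta_k$ and $x+h\delta_l$. For these two procedures (3.1) is exactly (4.1). ∎

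THEOREM 2. *Let $K$ and $L$ be non-empty subsets of $\{0,\dots,n\}$, let $b_k$ and $b_l'$ be real, and let $\Phi$ be convex and non-decreasing. Then*

$$\Phi\Big(\max_{k\in K}(s_k-b_k)-\min_{l\in L}(s_l-b'_l)\Big)\in\mathcal C^{(n)} .\tag{4.3}$$

*In particular, for all $n$ and $N$ and every monotone convex $\varphi$, cyclic sampling minimizes (1.2) among symmetric procedures. It is the only symmetric procedure which does so for all such $\varphi$, $K$, $b_k$ and $\pi$.*

REMARKS. (1) Rosén's theorem is the case $n\le N$, $b_k=0$.

(2) The competitors include sampling with replacement, reshuffling independently for each round, and reversing the order after each round.

PROOF. Write $\vee$ and $\wedge$ for maximum and minimum, taken coordinatewise for vectors. For convex $\Phi$ and real $\alpha,\alpha',\beta,\beta'$,

$$\Phi\big((\alpha\vee\alpha')-(\beta\vee\beta')\big)+\Phi\big((\alpha\wedge\alpha')-(\beta\wedge\beta')\big)\le\Phi(\alpha-\beta)+\Phi(\alpha'-\beta').\tag{4.4}$$

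Indeed, there is equality if the two pairs are ordered alike. Otherwise the arguments on the left lie between those on the right and have the same sum.

For $s\in\mathbb R^{n+1}$, let $M(s)$ and $m(s)$ be the maximum and the minimum in (4.3). The function associated with (4.3) by (3.2) is $g=\Phi(M-m)$. We have

$$M(s\vee t)=M(s)\vee M(t),\qquad M(s\wedge t)\le M(s)\wedge M(t),$$
$$m(s\vee t)\ge m(s)\vee m(t),\qquad m(s\wedge t)=m(s)\wedge m(t).$$

The monotonicity of $\Phi$ and (4.4) now give $g(s\vee t)+g(s\wedge t)\le g(s)+g(t)$. This implies (4.2), and Theorem 1 yields (4.3).

For non-decreasing $\varphi$ we obtain (1.2) by taking $L=\{0\}$, $b_0'=0$ and $\Phi=\varphi$. For non-increasing $\varphi$ we use $\Phi(y)=\varphi(-y)$ and

$$\max_{k\in K}\varphi(s_k-b_k)=\Phi\Big(s_0-\min_{k\in K}(s_k-b_k)\Big).$$

Finally, let $P\ne C$ be symmetric. By Lemma 2.1 there are $k,l$ with $0<l-k<N$ such that the draws $k$ and $l$ give the same unit with positive probability. Take $\pi=(1,0,\dots,0)$ and consider

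$$\max(S_{k-1}+1,\,S_l)=S_{k-1}+1+(S_l-S_{k-1}-1)^+ .$$

The mean of $S_{k-1}$ is $(k-1)/N$ under every symmetric procedure. The last term vanishes under $C$ and has positive mean under $P$. So $P$ is not a minimizer. ∎

EXAMPLES. The following functions belong to $\mathcal C^{(n)}$, as do their linear combinations with non-negative coefficients. Here $\Phi$ is convex and non-decreasing.

(a) $\Phi(\max_k s_k-\min_k s_k)$, a function of the range of the partial sums.

(b) $\Phi(\max_{0\le k\le n}(s_n-s_k))$, a function of the content $w_n$ of the queue $w_0=0$, $w_k=(w_{k-1}+x_k)^+$.

(c) $\varphi(s_l-s_k)$, for any convex $\varphi$.

VERIFICATION. (a) and (b) are cases of (4.3). For (c), condition (4.2) follows from (4.4). ∎

**5. On $\mathcal H^{(n)}$ and Rosén's conjecture.** When $n\le N$, a word with a repetition leaves some unit unused. A weaker condition than (4.1) then suffices, namely

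$$\Delta(he_k,he_l)f\ge0\qquad\text{for all }h>0\text{ and all }k\ne l\text{ in }(n).\tag{5.1}$$

It holds whenever $f$ is *supermodular*, that is, whenever $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$.

THEOREM 3. *All translates of $f$ belong to $\mathcal H^{(n)}$ if and only if $f$ satisfies (5.1).*

PROOF. Sufficiency follows by a standard exchange argument. Condition (5.1) is invariant under translation, so we need only treat $f$. Let $n\le N$, and suppose that the unit $i$ occupies a set $B$ of at least two places in $\omega$. Choose an unused unit $j$ and a place $\nu\in B$, and form $\omega'$ by putting $j$ at $\nu$.

Pair the permutations as in Lemma 3.1, and put $h=|a_{u(i)}-a_{u(j)}|$ and $v=\sum_{k\in B\setminus\{\nu\}}e_k$. For a suitable $x$, the two samples are $x$ and $x+hv+he_\nu$ for $\omega$, and $x+hv$ and $x+he_\nu$ for $\omega'$. By Lemma 3.2, $\Delta(hv,he_\nu)f\ge0$. Hence $E(P_{\omega'},\pi)f\le E(P_\omega,\pi)f$. After finitely many such steps no repetition remains.

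For necessity, take $N=n$ and $\pi=(h,0,\dots,0)$, and let $\omega$ be a word whose only coincidence is $i_k=i_l$. Under $P_\omega$ the sample takes each of the values $0$, $he_k+he_l$ and $he_\nu$ $(\nu\ne k,l)$ with probability $1/n$. Under $C$ it is uniform on $he_1,\dots,he_n$. For the translate $f(z+\cdot)$, the difference of the two expectations is therefore $n^{-1}\Delta(he_k,he_l)f(z)$. ∎

Below, monotonicity of a function of several variables refers to the coordinatewise order.

LEMMA 5.1. *If $U$ is supermodular and non-decreasing, and $V$ is supermodular and non-increasing, then $f=\max(U,V)$ is supermodular.*

PROOF. If the same function attains the maximum at $x$ and at $y$, use the supermodularity of that function. Otherwise we may assume that $f(x)=U(x)$ and $f(y)=V(y)$. Then

$$f(x)+f(y)\le U(x\vee y)+V(x\wedge y)\le f(x\vee y)+f(x\wedge y).\qquad∎$$

A convex $\varphi$ which is not monotone attains its minimum at some point $y_0$. We then have

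$$\varphi=\max(\varphi_+,\varphi_-),\qquad \varphi_+(y)=\varphi(y\vee y_0),\quad\varphi_-(y)=\varphi(y\wedge y_0).\tag{5.2}$$

Both $\varphi_+$ and $\varphi_-$ are convex; the first is non-decreasing and the second non-increasing. For $A\subset(n)$ we write $x(A)=\sum_{\nu\in A}x_\nu$.

THEOREM 4. *Let $\mathcal A$ be a non-empty family of subsets of $(n)$. The function*

$$\max_{A\in\mathcal A}\varphi\big(x(A)-z(A)\big)\tag{5.3}$$

*belongs to $\mathcal H^{(n)}$ for every convex $\varphi$ and every $z\in\mathbb R^n$ if and only if $\mathcal A$ is closed under union and intersection. In particular, when $n\le N$, sampling without replacement minimizes (1.2) among symmetric procedures for every convex $\varphi$.*

PROOF. Put $M(x)=\max_{A\in\mathcal A}x(A)$, and suppose that $\mathcal A$ is closed under the two operations. We show that (5.3) is supermodular, for which we may take $z=0$. The first two steps are standard; see [12].

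Comparing coordinate by coordinate, we find

$$(x\vee y)(A\cup B)+(x\wedge y)(A\cap B)\ge x(A)+y(B).$$

Choosing maximizers $A$ for $x$ and $B$ for $y$ shows that $M$ is supermodular. It is also non-decreasing.

Let $\Phi$ be convex and non-decreasing, and put $\alpha=M(x\wedge y)$, so that $\alpha\le M(x)$ and $\alpha\le M(y)$. Then

$$\Phi(M(x\vee y))\ge\Phi(M(x)+M(y)-\alpha)\ge\Phi(M(x))+\Phi(M(y))-\Phi(\alpha).$$

So $\Phi(M(x))$ is supermodular and non-decreasing, and $\Phi(M(-x))$ is supermodular and non-increasing. For monotone $\varphi$, the function (5.3) has one of these two forms. Otherwise, by (5.2), it is the maximum of $\varphi_+(M(x))$ and $\varphi_-(-M(-x))$, and Lemma 5.1 applies. Theorem 3 now gives sufficiency.

Conversely, take $\varphi(y)=y$. By Theorem 3, $M$ satisfies (5.1). For $B\subset(n)$, let $x^B$ equal $1$ on $B$ and $-1$ elsewhere. Lemma 3.2, with steps of length $2$, gives

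$$M(x^{A\cup B})+M(x^{A\cap B})\ge M(x^A)+M(x^B).$$

Now $M(x^B)\le|B|$, with equality exactly when $B\in\mathcal A$. Since $|A\cup B|+|A\cap B|=|A|+|B|$, it follows that $A\cup B$ and $A\cap B$ belong to $\mathcal A$ whenever $A$ and $B$ do.

For the last assertion, take $\mathcal A=\{(k):k\in K\}$, with $(0)$ the empty set. The $b_k$ with $k\ge1$ can be written as partial sums of a vector $z$. If $0\in K$, we first translate $\varphi$ so as to make $b_0=0$. ∎

REMARKS. (1) Rosén's conjecture is the case $b_k=0$ of the last assertion.

(2) By [2], a bounded negatively associated vector gives a continuous supermodular function no greater an expectation than does a vector of independent variables with the same marginals. The proof therefore also shows that, for bounded variables, Shao's comparison [11] holds for (1.2) with any convex $\varphi$.

**6. On non-monotone $\varphi$ when $n>N$.** Let $\mathcal F$ be the class of functions $\max_{k\in K}\varphi(s_k-b_k)$ with $\varphi$ convex and non-negative. For a symmetric procedure $R$, let $\kappa(R)$ be the least constant such that

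$$E(R,\pi)f\le\kappa(R)\,E(P,\pi)f$$

for all $f\in\mathcal F$, all populations $\pi$ of size $N$ and all symmetric $P$. If there is no such constant, put $\kappa(R)=\infty$. Theorem 4 gives $\kappa(C)=1$ for $n\le N$.

THEOREM 5. *Let $n>N\ge2$ and $q=\lfloor(n-1)/N\rfloor$. Then $\kappa(C)=2$, and every symmetric procedure $R$ satisfies*

$$\kappa(R)\ge2-2^{-q}.$$

PROOF. For monotone $\varphi$, Theorem 2 applies directly. Otherwise (5.2) gives $f=\max(U,V)$, where $U$ and $V$ are non-negative and are covered by Theorem 2. Hence

$$E(C,\pi)f\le E(C,\pi)U+E(C,\pi)V\le E(P,\pi)U+E(P,\pi)V\le2E(P,\pi)f .$$

Thus $\kappa(C)\le2$. For the lower bounds we take $\pi=(1,0,\dots,0)$, so that $S_k=c_1(k)$.

Suppose first that $R$ is not balanced. For some $k$, two of the counts $c_i(k)$ then differ by at least $2$ with positive probability. Put $m=\lfloor k/N\rfloor$. By symmetry, $S_k\notin\{m,m+1\}$ with positive probability. The function $(|s_k-m-\frac12|-\frac12)^+$ has positive mean under $R$ and vanishes under $C$, so $\kappa(R)=\infty$.

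Now let $R$ be balanced. For each $j\le q$, let $\nu_j$ be either the first or the last place of round $j$, and put $\nu_{q+1}=qN+1$. For a balanced word,

$$S_{\nu_j}-(j-2)=1+X_{\nu_j}\qquad\text{if }\nu_j=(j-1)N+1,$$
$$S_{\nu_j-1}-(j+1)=-1-X_{\nu_j}\qquad\text{if }\nu_j=jN .$$

The $q+1$ partial sums which occur here have distinct indices. Applying $\varphi(y)=(|y|-1)^+$ to the left sides and taking the maximum, we obtain a function $f\in\mathcal F$ which equals $\max_jX_{\nu_j}$ on balanced words. Consequently, for balanced $\omega$,

$$E(P_\omega,\pi)f=D(\omega)/N,$$

where $D(\omega)$ is the number of different units among $i_{\nu_1},\dots,i_{\nu_{q+1}}$. These places lie in different rounds, so some balanced word has $D=1$. By (2.1),

$$\kappa(R)\ge\sum_\omega R(\omega)D(\omega)\tag{6.1}$$

for every choice of the $\nu_j$.

For $R=C$ and $\nu_1=N$ we have $D\ge2$, and so $\kappa(C)=2$.

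For general balanced $R$, choose $\nu_1,\dots,\nu_q$ by independent tosses of a fair coin. In a fixed balanced word, at most one of the two candidates for $\nu_j$ carries the unit $i_{qN+1}$. Hence $D=1$ with probability at most $2^{-q}$, and the mean of $D$ is at least $2-2^{-q}$. Averaging (6.1) over the tosses completes the proof. ∎

REMARK. For $n>N\ge2$ there is no universal minimizer even of (1.1), where the $b_k$ are absent. Such a procedure would have to meet three requirements.

- The function $|s_N-1|$, with $\pi=(1,0,\dots,0)$, forces the first $N$ draws to be distinct.
- The function $\max(s_1^+,s_{N+1}^+)$, with $\pi=(N-1,-1,\dots,-1)$, then forces $i_{N+1}=i_1$.
- With $\pi=(2,1,\dots,1)$, $K=\{N-1,N+1\}$ and $\varphi(y)=(|y-N-1|-1)^+$, the maximum in (1.1) equals $\max(X_N,X_{N+1})-1$. This forces $i_{N+1}=i_N$.

The three requirements are incompatible. Thus, for $N\ge2$, one procedure minimizes (1.1) for all convex $\varphi$, all $K$ and all $\pi$ exactly when $n\le N$.

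For even $\varphi$, a part of Theorem 2 survives.

THEOREM 6. *Let $n$ and $N$ be arbitrary. To every symmetric $P$ there corresponds a balanced symmetric $P'$, depending on $P$ alone, such that*

$$E(P',\pi)\max_{k\in K}\varphi(s_k-b_k)\le E(P,\pi)\max_{k\in K}\varphi(s_k-b_k)$$

*for all $\pi$, $K$ and $b_k$, and every even convex $\varphi$.*

PROOF. If $\omega$ is not balanced, there are two units for which $|d_k|\ge2$ at some $k$. Let $\psi$ be the function of period $4$ which takes the values $0,1,0,-1$ at $0,1,2,3$ and is linear between consecutive integers. It is odd and has Lipschitz constant $1$. Since $|d'_k|\le1$ and $d_0=d_0'=0$, Lemma 3.1(b) gives $W(\omega')<W(\omega)$.

The verification of (3.3) is the two-point step in the contraction principle of Ledoux and Talagrand (Theorem 4.12 in [7]); we give it in full. Put $\rho_k=r_k-b_k$ and

$$U=\max_{k\in K}|\rho_k+hd_k|,\qquad V=\max_{k\in K}|\rho_k-hd_k|.$$

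Define $U'$ and $V'$ in the same way with $d'$. As $\varphi$ is even and convex, it is non-decreasing on $[0,\infty)$, and (3.3) reads

$$\varphi(U')+\varphi(V')\le\varphi(U)+\varphi(V).$$

Let $m=(U+V)/2$ and $w_0=(U-V)/(2h)$. Each of the points $(y,w)=\pm(\rho_k,d_k)$, $k\in K$, satisfies $y+hw\le U$ and $y-hw\le V$. Equivalently, $y\le m-h|w-w_0|$. By the Lipschitz property,

$$y+h\psi(w)\le m+h\psi(w_0),\qquad y-h\psi(w)\le m-h\psi(w_0).$$

Since $\psi$ is odd, maximizing over these points gives $U'\le m+h\psi(w_0)$ and $V'\le m-h\psi(w_0)$. Because $|\psi(w_0)|\le|w_0|$, these two bounds lie between $U$ and $V$, and their sum is $U+V$. Convexity now gives (3.3).

Repetition of this step leads from $\omega$ to a balanced word $\omega^*$, and the choices involve neither the function nor $\pi$. By Lemma 3.1(a) and (2.1), the procedure $P'=\sum_\omega P(\omega)P_{\omega^*}$ has the required property. ∎

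REMARK. Evenness cannot be omitted. Take $N=2$, $n=4$, $\pi=(1,-1)$ and $\varphi(y)=\max(2y,-y)$, and consider $\max(\varphi(S_1+2),\varphi(S_4-4))$. Under every balanced symmetric procedure $S_4=0$, and the mean is $5$. Under $P_\omega$ with $\omega=(1,2,2,2)$, both terms equal $4+2X_1$, and the mean is $4$.

Theorem 5 shows that $\inf_R\kappa(R)$ tends to $2$ as $n/N\to\infty$ with $N\ge2$. Its exact value for a given $n>N$ remains open.
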